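\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{GeoLoRA converges at the rate of SGD:\\ A smooth envelope for rank truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GeoLoRA trains a low-rank adapter by a projected stochastic gradient step followed by a truncated singular value decomposition. Its convergence theorem assumes summable truncation errors and concerns a subsequence of the iterates. We show that the unmodified method, under a hard rank budget or any nonincreasing truncation threshold, converges at the rate of unconstrained stochastic gradient descent. After $O(\varepsilon^{-4})$ steps, a randomly chosen iterate is, in mean square, within $O(\varepsilon)$ of an adapter whose Riemannian gradient is $O(\varepsilon)$. The loss need only be smooth and nonnegative, and the noise unbiased with bounded variance. The constants depend neither on the layer width nor on any singular value, and the exponent is sharp for constant learning rates. For Robbins--Monro learning rates the same stationarity measure tends to zero along the whole sequence. For analytic losses and learning rates $t^{-\gamma}$ with $2/3<\gamma\le1$, bounded fixed-rank iterates converge to a single adapter. The proofs rest on a new envelope of the loss, which changes only to second order under truncation.
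\end{abstract}

\section{Introduction}
Low-rank adapters make it affordable to fine-tune large networks. Dynamical low-rank training updates such an adapter along the tangent space of a fixed-rank manifold and controls its rank by truncation. GeoLoRA \citep{geolora} does this with one gradient evaluation per step, using the parallel integrator of \citet{ceruti}.

The main convergence result for GeoLoRA is Theorem~2 of \citet{geolora}. It assumes bounded Lipschitz gradients, Robbins--Monro learning rates $\lambda_t$, and
\begin{equation}\label{eq_old}
 \textstyle\sum_t\E\norm{E_t}<\infty,
\end{equation}
where $E_t$ is the part of the adapter discarded in step $t$. It concludes that the expected squared norm of the projected gradient has limit inferior zero. The algorithm does not enforce \eqref{eq_old}. A rank budget only guarantees errors of order $\lambda_t$, and these are not summable. The usual way to gain an order is to bound the curvature of the manifold, but this curvature blows up as a singular value approaches zero.

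In this paper we gain the missing order by changing the Lyapunov function. We construct an envelope $F$ of the loss whose gradient is tangent to the fixed-rank manifolds of all ranks at once and is Lipschitz continuous across changes of rank. A truncation moves the adapter in a normal direction, so it changes $F$ by only $O(\norm{E_t}^2)$.

Our contributions are the following.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item We prove a descent estimate for GeoLoRA in which the truncation error is squared and no singular value appears (Theorem~\ref{theo_descent}).
\item We replace \eqref{eq_old} by a condition that rank budgets and nonincreasing thresholds satisfy automatically. Under it we prove the rate $O(T^{-1/2})$ for the mean squared near-stationarity measure, without assuming bounded gradients or bounded iterates (Theorem~\ref{theo_conv}(a)).
\item We obtain a full limit, almost surely and in mean square, and for analytic losses we obtain convergence of the adapters themselves (Theorem~\ref{theo_conv}(b),(c)).
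\item We show that some relaxation of the stationarity measure is necessary once \eqref{eq_old} is dropped, and that the order $T^{-1/2}$ is sharp for constant learning rates (Propositions~\ref{prop_stall} and~\ref{prop_lower}).
\end{itemize}

\section{Related Work}
The analysis of GeoLoRA builds on \citet{hnatiuk} and \citet{zangrando}, and it treats truncation as a first-order perturbation of the loss. At fixed rank, GeoLoRA is Riemannian SGD with the truncated SVD as retraction. The standard theory for that method \citep{bonnabel} confines the iterates to a compact subset of the manifold, which excludes small singular values. Curvature constants also enter recent rates on fixed-rank manifolds \citep{zo}. Rank loss causes difficulties even without noise; see \citet{levin} and \citet{olikier}, who design other algorithms to reach the stronger notion of Bouligand stationarity.

For methods that act on the LoRA factors, \citet{mu} prove a logarithmic rate for gradient descent. \citet{wang} find a factor gradient of norm $\varepsilon$ with $O(\varepsilon^{-8})$ stochastic gradients under our Assumption~\ref{ass_loss}, using normalization and momentum. They need $O(\varepsilon^{-6})$ under mean-square smoothness. \citet{tsd} obtain rates for the tangent gradient of a spectral update with momentum, under further assumptions. These results concern other algorithms and other stationarity measures.

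Without a rank constraint, SGD needs $O(\varepsilon^{-4})$ steps \citep{ghadimi}, and this order is optimal \citep{arjevani}. \citet{dd} extended the rate to weakly convex problems through the Moreau envelope, and \citet{dds} extended it to proximally smooth constraint sets. We take from them both the use of an envelope and the idea of measuring stationarity at a nearby point. The set of matrices of bounded rank is not proximally smooth, so we need a different envelope. For general tame problems, \citet{ddkl} prove asymptotic stationarity of stochastic subgradient methods, while \citet{lai} and \citet{chzhen} prove convergence of bounded subgradient sequences for steps of order $1/t$. For unconstrained SGD on analytic losses, convergence of the iterates for steps $t^{-\gamma}$ with $\gamma>2/3$ is due to \citet{dk}, under a moment condition; see also \citet{qiu}.

Our construction pairs the spectra of two matrices through the overlaps of their eigenvectors. This pairing is familiar from quantum hypothesis testing \citep{ns}, and Lemma~\ref{lem_witness} is close in spirit to a bound of \citet{li} in that setting.

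\section{Rank truncation: what can go wrong}\label{sec_wrong}
Let $\cL(W)$ be the loss as a function of the adapter $W\in\R^{n\times n}$. Rectangular layers are covered by zero padding, and $\norm{\cdot}$ is the Frobenius norm. If $W=USV^\top$ is a compact SVD, the orthogonal projection onto the tangent space at $W$ is
\begin{equation}\label{eq_proj}
 P(W)Z=UU^\top Z+ZVV^\top-UU^\top ZVV^\top,
\end{equation}
with $P(0)=0$. We call $W$ \emph{stationary} if $P(W)\nabla\cL(W)=0$. This is the optimality condition of \citet{geolora}. It is equivalent to $\nabla\cL(W)W^\top=0$ and $W^\top\nabla\cL(W)=0$.

GeoLoRA stores $W_t=U_tS_tV_t^\top$, where $U_t,V_t$ have $r_t$ orthonormal columns. Let $P_t$ be given by \eqref{eq_proj} with these bases. We allow $S_t$ to be singular; the range of $P_t$ always contains that of $P(W_t)$. From a stochastic gradient $g_t$, the method computes
\[
 S_t-\lambda_tU_t^\top g_tV_t,\qquad U_tS_t-\lambda_tg_tV_t,\qquad V_tS_t^\top-\lambda_tg_t^\top U_t .
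\]
It enlarges each basis to at most $2r_t$ columns, assembles a matrix $\widehat W_t$ in these bases, and truncates it. As computed in the proof of Theorem~1 of \citet{geolora}, the step is
\begin{equation}\label{eq_step}
 \widehat W_t=W_t-\lambda_tP_tg_t,\qquad W_{t+1}=\widehat W_t-E_t,
\end{equation}
where $W_{t+1}$ consists of the $r_{t+1}$ leading singular triplets of $\widehat W_t$. Throughout, $1\le r_t\le r$, where $r$ is the rank budget, or $r=n$ if there is none.

The following example uses the matrix regression problem on which GeoLoRA was first illustrated. It shows that \eqref{eq_old} cannot simply be deleted from the original theorem.

\begin{proposition}[Stalling of the projected gradient]\label{prop_stall}
Let $n=2$, $r=1$ and $\cL(W)=\frac12\norm{W+A}^2$ with $A=\diag(5,45)$. Use exact gradients and $\lambda_t=1/(t+2)$. Then
\[
 W_t=\frac{16}{t+1}\,u_tu_t^\top,\qquad u_t=\frac1{\sqrt{10}}\bigl(3,(-1)^t\bigr)^\top,
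\]
is a run of GeoLoRA. It satisfies $\norm{E_t}=9\lambda_t$ and $\norm{P(W_t)\nabla\cL(W_t)}^2\ge369$ for all $t\ge0$.
\end{proposition}
\begin{proof}
We have $\widehat W_t=\lambda_t(16u_tu_t^\top-P_tA)$. By reflection it suffices to treat even $t$. In the basis $u_t$, $(-1,3)^\top/\sqrt{10}$,
\[
 P_tA=\begin{bmatrix}9&12\\12&0\end{bmatrix},\qquad
 \widehat W_t=\lambda_t\begin{bmatrix}7&-12\\-12&0\end{bmatrix}.
\]
The eigenvalues of $\widehat W_t$ are $16\lambda_t$ and $-9\lambda_t$. The leading eigenvector has coordinates $(4,-3)/5$ in this basis, so it is $u_{t+1}$. Finally, $\norm{W_t+P_tA}^2\ge9^2+2\cdot12^2$.
\end{proof}

In this run the iterates approach the stationary point $0$, but their projected gradients stay large because $P$ is discontinuous there. We therefore use the \emph{near-stationarity measure}
\begin{equation}\label{eq_measure}
 \cG(W)=\inf_{\rank Z\le r}\Bigl(L^2\norm{Z-W}^2+\norm{P(Z)\nabla\cL(Z)}^2\Bigr)^{1/2},
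\end{equation}
where $L$ is a Lipschitz constant of $\nabla\cL$. The function $\cG$ is $L$-Lipschitz. For $\rank W\le r$ we have $\cG(W)\le\norm{P(W)\nabla\cL(W)}$, and $\cG(W)=0$ exactly when $W$ is stationary. Indeed, if $Z\to W$ and $P(Z)\nabla\cL(Z)\to0$, then $\nabla\cL(Z)Z^\top=(P(Z)\nabla\cL(Z))Z^\top\to0$, and likewise $Z^\top\nabla\cL(Z)\to0$.

\section{The proposed envelope}\label{sec_env}
We work under the usual assumptions for nonconvex SGD.

\begin{assumption}\label{ass_loss}
The loss is nonnegative and $\nabla\cL$ is $L$-Lipschitz, with $L>0$. The initial factors and the learning rates $\lambda_t>0$ are deterministic. With $\cF_t$ the history before step $t$, the noise $\xi_t=g_t-\nabla\cL(W_t)$ satisfies $\E[\xi_t\mid\cF_t]=0$ and $\E[\norm{\xi_t}^2\mid\cF_t]\le\sigma^2$.
\end{assumption}

Fix the constants
\begin{equation}\label{eq_const}
 k=4r+1,\qquad \mu=\frac1{16kL},\qquad K=\frac{3k}{\mu}=48k^2L .
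\end{equation}
The envelope is used only in the analysis. It is built in three steps.

1. \textbf{Flatten the product $xy$ near $x=0$.} Set
\begin{equation}\label{eq_scalar}
 \psi(x,y)=xy\,\frac{|x|}{|x|+|y|},\qquad m(x,y)=\frac{|x||y|}{|x|+|y|},
\end{equation}
with value zero at the origin. Thus $\psi$ is close to $xy$ when $|x|\gg|y|$, and it is of size $x^2$ when $|x|\ll|y|$.

2. \textbf{Lift to matrices.} Let $A,B$ be real symmetric with orthonormal eigenbases $Ae_i=x_ie_i$ and $Bf_j=y_jf_j$. For a function $\phi$ of two variables put
\[
 \cT_\phi(A,B)=\sum_{i,j}\phi(x_i,y_j)\inner{e_i,f_j}^2 .
\]
This does not depend on the choice of eigenbases. For $X,G\in\R^{n\times n}$ write $\bar X=\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$ and define
\begin{equation}\label{eq_coupling}
 \Psi(X,G)=\tfrac12\cT_\psi(\bar X,\bar G),\qquad \kappa(X,G)=\tfrac12\cT_{|y|m}(\bar X,\bar G).
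\end{equation}
Replacing $\psi$ by $xy$ would give $\Psi(X,G)=\inner{X,G}$.

3. \textbf{Couple to the loss.} Let $\nabla_1,\nabla_2$ denote the gradients in the two arguments. For $\rank W\le2r$, let $Y=Y(W)$ and $M=M(W)$ be the unique solution of
\begin{equation}\label{eq_fixed}
 Y=\nabla_2\Psi(W,\mu M),\qquad M=\nabla\cL(Y).
\end{equation}
Define the envelope, its gradient field and the residual by
\begin{equation}\label{eq_env}
\begin{gathered}
 F(W)=\cL(Y)-\inner{M,Y}+\mu^{-1}\Psi(W,\mu M),\\
 \Gamma(W)=\mu^{-1}\nabla_1\Psi(W,\mu M),\qquad q(W)=\mu^{-1}\kappa(W,\mu M)^{1/2}.
\end{gathered}
\end{equation}
Appendices~\ref{app_coupling} and~\ref{app_descent} show that these objects are well defined.

\subsection{Truncation rules}
Our replacement for \eqref{eq_old} is the following.

\begin{assumption}\label{ass_trunc}
There are $D\ge0$ and $a\ge1$ such that, for all $T$,
\[
 \textstyle\sum_{t<T}\E\norm{E_t}^2\le D+a\sum_{t<T}\lambda_t^2\,\E\norm{g_t}^2 .
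\]
\end{assumption}

For bounded errors it follows from \eqref{eq_old}. Unlike \eqref{eq_old}, it can be verified from the truncation rule alone. The \emph{threshold rule} of GeoLoRA finds the least $j\ge1$ with $\sum_{i>j}s_i(\widehat W_t)^2\le\vartheta_t$, where the $s_i$ are the singular values in decreasing order, and sets $r_{t+1}=\min\{j,r\}$. A strict inequality with $\vartheta_t>0$ works equally well below.

\begin{lemma}\label{lem_rules}
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item At fixed rank, or for the threshold rule with $\vartheta_t=0$, Assumption~\ref{ass_trunc} holds with $D=0$ and $a=1$.
\item Suppose that $\eta_t/b\le\vartheta_t\le\eta_t$, where $b\ge1$ and $\eta_t\ge0$ is deterministic and nonincreasing. Then the threshold rule satisfies Assumption~\ref{ass_trunc} with $D=r_0\eta_0$ and $a=br$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Eckart--Young theorem gives
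\begin{equation}\label{eq_ey}
 \textstyle\sum_{i>r_t}s_i(\widehat W_t)^2\le\norm{\widehat W_t-W_t}^2\le\lambda_t^2\norm{g_t}^2 .
\end{equation}
Hence $\norm{E_t}\le\lambda_t\norm{g_t}$ if $r_{t+1}\ge r_t$. If the threshold rule lowers the rank, then $\norm{E_t}^2\le\vartheta_t$. This proves (a). If it raises the rank, then $\vartheta_t\le\lambda_t^2\norm{g_t}^2$ by \eqref{eq_ey}, and $r_{t+1}-r_t\le r-1$. In every case,
\begin{equation}\label{eq_reserve}
 \norm{E_t}^2+(r_{t+1}-r_t)\eta_t\le br\lambda_t^2\norm{g_t}^2 .
\end{equation}
Since $r_{t+1}\eta_t\ge r_{t+1}\eta_{t+1}$, summation gives (b).
\end{proof}

Part (b) includes every constant or nonincreasing threshold schedule. It also includes the relative threshold $\vartheta_t=\tau\norm{\widehat W_t}^2$, provided $\norm{\widehat W_t}$ stays between two positive constants.

\subsection{Analysis}
Assumption~\ref{ass_loss} is in force from now on. We abbreviate $q_t=q(W_t)$.

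\begin{theorem}[Descent estimate]\label{theo_descent}
For every choice of the ranks $r_t\le r$, each step \eqref{eq_step} satisfies
\begin{equation}\label{eq_descent}
 F(W_{t+1})\le F(W_t)-\frac{\lambda_t}2q_t^2-\lambda_t\inner{\Gamma(W_t),\xi_t}
 +\frac K2\Bigl(\lambda_t^2\norm{g_t}^2+\norm{E_t}^2\Bigr).
\end{equation}
Moreover, for $\rank W\le r$,
\begin{equation}\label{eq_compare}
 \frac{\norm{\nabla\cL(W)}^2}{3L}\le F(W)\le2\cL(W),\qquad
 \norm{\Gamma(W)}^2\le8k\,q(W)^2,\qquad \cG(W)^2\le10\,q(W)^2 .
\end{equation}
\end{theorem}

See Appendix~\ref{app_descent} for the proof. In \eqref{eq_descent}, a truncation error of order $\lambda_t$ costs no more than the variance of the stochastic gradient. This leads to our main result.

\begin{theorem}[Convergence]\label{theo_conv}
Let Assumptions~\ref{ass_loss} and~\ref{ass_trunc} hold, and let $\Delta>0$ satisfy $\Delta\ge2\cL(W_0)+KD/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
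\item For every $T\ge1$, with $\Lambda_T=\sum_{t<T}\lambda_t^2$,
\begin{equation}\label{eq_sum}
 \sum_{t<T}\lambda_t\,\E\,\cG(W_t)^2\le20\,e^{3aKL\Lambda_T}\bigl(\Delta+aK\sigma^2\Lambda_T\bigr).
\end{equation}
In particular, the constant learning rate given by $\lambda^2=\Delta/\bigl(aKT(\sigma^2+3L\Delta)\bigr)$ yields
\begin{equation}\label{eq_rate}
 \frac1T\sum_{t<T}\E\,\cG(W_t)^2\le380\,(4r+1)\sqrt{\frac{aL\Delta(\sigma^2+3L\Delta)}{T}} .
\end{equation}
\item If $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$, then $\cG(W_t)\to0$ almost surely and in mean square. Almost surely, every accumulation point of $(W_t)$ is stationary.
\item Let $\cL$ be real analytic, and let $\lambda_t$ be nonincreasing with $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^{3/2}<\infty$. Then $W_t$ converges to a stationary adapter almost surely on the event
\begin{equation}\label{eq_event}
 \textstyle\sup_t\norm{W_t}<\infty\quad\text{and}\quad\sum_t\lambda_t^{-1/2}\norm{E_t}^2<\infty .
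\end{equation}
The second condition holds almost surely in the setting of Lemma~\ref{lem_rules}(a). It also holds almost surely in that of Lemma~\ref{lem_rules}(b) if $\eta_t/\sqrt{\lambda_t}$ is nonincreasing or bounded away from zero.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app_conv}, and part (c) in Appendix~\ref{app_iterates}. Under a hard rank budget we may take $D=0$ and $a=1$. Then \eqref{eq_rate} falls below $\varepsilon^2$ after
\[
 O\bigl(r^2L\Delta(\sigma^2+L\Delta)\,\varepsilon^{-4}\bigr)
\]
steps, each with one stochastic gradient. Part (c) covers $\lambda_t\propto(t+1)^{-\gamma}$ with $2/3<\gamma\le1$, combined with any threshold $\vartheta_t\propto(t+1)^{-\nu}$ with $\nu\ge0$.

The projected gradient at the iterate itself is controlled as well. If $W\neq0$ has smallest nonzero singular value $s$, Lemma~\ref{lem_witness} gives
\begin{equation}\label{eq_weighted}
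 \frac{Ls}{Ls+\norm{\nabla\cL(W)}}\,\norm{P(W)\nabla\cL(W)}^2\le3\,q(W)^2 .
\end{equation}
The proof of (a) bounds $10q_t^2$, so \eqref{eq_sum} and \eqref{eq_rate} also hold for the left side of \eqref{eq_weighted}, read as zero at $W=0$. By Proposition~\ref{prop_stall}, the weight cannot be removed from this version of \eqref{eq_sum}.

\begin{proposition}[Sharpness of the rate]\label{prop_lower}
For every $T\ge1$ and every constant learning rate, there is a problem with $n=r=L=\sigma=1$, $\cL(W_0)=1$ and $E_t=0$, such that $\E\,\cG(W_t)^2\ge1/(8\sqrt T)$ for all $t\le T$.
\end{proposition}

This is the familiar trade-off between slow progress and noise in SGD. Appendix~\ref{app_lower} verifies it for $\cG$.

Finally, the results extend to several adapters, placed on the diagonal of one block matrix with $r$ the sum of their budgets. The proof of Theorem~\ref{theo_descent} only needs $E_t$ to consist of some of the singular triplets of $\widehat W_t$, so both layerwise and global truncation are allowed. For layerwise rules one applies Lemma~\ref{lem_rules} to each layer and sums.

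\section{Conclusion}
GeoLoRA reaches near-stationarity at the rate of unconstrained SGD, even when its truncation errors are not summable and its singular values tend to zero. The reason is that the loss has a smooth envelope that is insensitive to truncation at first order.

The guarantee concerns stationarity in the sense of \citet{geolora}. It cannot be upgraded to local minimality under our assumptions, since the limit in Proposition~\ref{prop_stall} is not a local minimizer among matrices of rank at most one. We do not claim that the powers of $r$ or the exponent $3/2$ in Theorem~\ref{theo_conv}(c) are optimal. We have not verified Assumption~\ref{ass_trunc} for relative thresholds when the norm of the adapter approaches zero or infinity.

\begin{thebibliography}{99}\small
\bibitem[Andriianov et~al.(2026)]{tsd} D.~Andriianov, A.~Veprikov, and A.~Beznosikov. LoRA-TSD: Tangent-space spectral descent for LoRA via Muon-style updates. arXiv:2609.02734, 2026.
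\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[Bertsekas \& Tsitsiklis(2000)]{bt} D.~Bertsekas and J.~Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem[Bonnabel(2013)]{bonnabel} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem[Ceruti et~al.(2023)]{ceruti} G.~Ceruti, J.~Kusch, and C.~Lubich. A parallel rank-adaptive integrator for dynamical low-rank approximation. arXiv:2304.05660, 2023.
\bibitem[Chzhen \& Schechtman(2026)]{chzhen} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem[Davis \& Drusvyatskiy(2019)]{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
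\bibitem[Davis et~al.(2020a)]{ddkl} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem[Davis et~al.(2020b)]{dds} D.~Davis, D.~Drusvyatskiy, and Z.~Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.
\bibitem[Dereich \& Kassing(2024)]{dk} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. \emph{J. Mach. Learn.}, 3, 2024.
\bibitem[Ghadimi \& Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem[Hnatiuk et~al.(2024)]{hnatiuk} A.~Hnatiuk, J.~Kusch, L.~Kusch, N.~Gauger, and A.~Walther. Stochastic aspects of dynamical low-rank approximation in the context of machine learning. \emph{Optimization Online}, 2024.
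\bibitem[Khaled \& Richt\'arik(2023)]{kr} A.~Khaled and P.~Richt\'arik. Better theory for SGD in the nonconvex world. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem[Kurdyka(1998)]{kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem[Lai \& Song(2025)]{lai} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem[Levin et~al.(2023)]{levin} E.~Levin, J.~Kileel, and N.~Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. \emph{Math. Program.}, 199, 2023.
\bibitem[Li(2016)]{li} K.~Li. Discriminating quantum states: The multiple Chernoff distance. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Mu \& Klabjan(2026)]{mu} S.~Mu and D.~Klabjan. On the convergence rate of LoRA gradient descent. In \emph{ICML}, 2026.
\bibitem[Nussbaum \& Szko{\l}a(2009)]{ns} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.}, 37, 2009.
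\bibitem[Olikier et~al.(2023)]{olikier} G.~Olikier, K.~Gallivan, and P.-A.~Absil. First-order optimization on stratified sets. arXiv:2303.16040, 2023.
\bibitem[Qiu et~al.(2024)]{qiu} J.~Qiu, B.~Ma, and A.~Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv:2405.16954, 2024.
\bibitem[Schotth\"ofer et~al.(2024)]{geolora} S.~Schotth\"ofer, E.~Zangrando, G.~Ceruti, F.~Tudisco, and J.~Kusch. GeoLoRA: Geometric integration for parameter efficient fine-tuning. arXiv:2410.18720, 2024.
\bibitem[van den Dries \& Miller(1996)]{vdd} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem[R.~Wang et~al.(2026)]{wang} R.~Wang, C.~Liu, and J.~Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
\bibitem[X.~Wang et~al.(2026)]{zo} X.~Wang, X.~Wang, Y.~Zhang, S.~Vorobyov, E.~Ollila, and J.~Chen. Zeroth-order Riemannian optimization on fixed-rank manifolds for LLM fine-tuning. arXiv:2611.10792, 2026.
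\bibitem[Zangrando et~al.(2024)]{zangrando} E.~Zangrando, S.~Schotth\"ofer, G.~Ceruti, J.~Kusch, and F.~Tudisco. Geometry-aware training of factorized layers in tensor Tucker format. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Properties of the coupling}\label{app_coupling}
We call a line segment \emph{admissible} if all its matrices have rank at most $2r$.

\begin{lemma}\label{lem_coupling}
The function $\Psi$ is continuously differentiable. For $\rank X\le2r$ and all $G$, the following hold at $(X,G)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item If $[X,X']$ is admissible, then for $p=1,2$ and all $G'$,
\[
 \norm{\nabla_p\Psi(X,G)-\nabla_p\Psi(X',G')}\le2k\bigl(\norm{X-X'}+\norm{G-G'}\bigr).
\]
\item $P(X)\nabla_1\Psi=\nabla_1\Psi$.
\item $\norm{\nabla_1\Psi}^2\le8k\kappa$ and $\norm{X-\nabla_2\Psi}^2\le8k\kappa$.
\item $\inner{\nabla_1\Psi,G}\ge\kappa$.
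\item $|\Psi-\inner{\nabla_2\Psi,G}|\le\kappa\le\norm G^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=|x|/(|x|+|y|)$. Direct calculation gives
\[
 \psi_x=y\rho(2-\rho),\qquad \psi_y=x\rho^2,
\]
and both extend continuously to the origin. Off the axes,
\[
 |\psi_{xx}|=2(1-\rho)^3,\qquad \psi_{xy}=3\rho^2-2\rho^3,\qquad |\psi_{yy}|=2\rho^3 .
\]
Thus $\psi$ has a Lipschitz gradient, with second partial derivatives bounded by $2$. We also have
\begin{equation}\label{eq_facts}
 |\psi_x|\le2m,\qquad m\le|y|,\qquad |\psi-y\psi_y|=m^2,\qquad \psi(x,y)+\psi(y,x)=xy .
\end{equation}
The function $m$ is symmetric and nondecreasing in $|x|$ and in $|y|$.

Let $A=\bar X$ and $B=\bar G$, with eigenpairs $(x_i,e_i)$ and $(y_j,f_j)$, and put $c_{ij}=\inner{e_i,f_j}$. Greek indices label the \emph{distinct} eigenvalues $x_\alpha$ of $A$, and $\Pi_\alpha$ are their spectral projections. Since $\rank A\le4r$, there are at most $k$ of them. Square brackets denote divided differences, with a semicolon between the two variables. We often use $\inner{\bar N,\bar N'}=2\inner{N,N'}$.

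\textbf{Step 1} - Smoothness and (i). First let $\phi$ be a polynomial. For a monomial $x^py^{p'}$ we have $\cT_\phi=\tr(A^pB^{p'})$. The product rule therefore gives the Daleckii--Krein formulas, valid for all symmetric $A,B$:
\begin{equation}\label{eq_dk}
 \nabla_1\cT_\phi=\sum_{\alpha,\beta}\Pi_\alpha\,\phi[x_\alpha,x_\beta;B]\,\Pi_\beta,\qquad
 f_j^\top(\nabla_2\cT_\phi)f_l=\sum_i\phi[x_i;y_j,y_l]\,c_{ij}c_{il}.
\end{equation}
For symmetric directions $N,Q$, put $N_{\alpha\beta}=\Pi_\alpha N\Pi_\beta$ and $Q_{jl}=f_j^\top Qf_l$. The second derivatives are
\begin{align*}
 \partial_{11}\cT_\phi[N,N]&=2\sum_{\alpha,\beta,\gamma}\tr\bigl(\phi[x_\alpha,x_\beta,x_\gamma;B]\,N_{\alpha\beta}N_{\beta\gamma}\bigr),\\
 \partial_{12}\cT_\phi[N,Q]&=\sum_{\alpha,\beta}\tr\Bigl(N_{\alpha\beta}\sum_{j,l}\phi[x_\alpha,x_\beta;y_j,y_l]\,Q_{jl}f_jf_l^\top\Bigr),\\
 \partial_{22}\cT_\phi[Q,Q]&=2\sum_i\sum_{j,l,p}\phi[x_i;y_j,y_l,y_p]\,c_{ij}Q_{jl}Q_{lp}c_{ip}.
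\end{align*}
Suppose that $\phi(0,\cdot)=0$ and that the second partial derivatives of $\phi$ are bounded by $C$ on a square containing all $(x_i,y_j)$. The pure second divided differences are then bounded by $C/2$, and the mixed ones by $C$. By Cauchy--Schwarz and $\sum_jc_{ij}^2=1$, the three expressions are bounded in absolute value by
\begin{align*}
 C\sum_\beta\Bigl(\sum_\alpha\norm{N_{\alpha\beta}}\Bigr)^2&\le Ck\norm N^2,\\
 C\norm Q\sum_{\alpha,\beta}\norm{N_{\alpha\beta}}&\le Ck\norm N\norm Q,\\
 C\sum_{i:\,x_i\ne0}\sum_l\Bigl(\sum_j|c_{ij}Q_{jl}|\Bigr)^2&\le Ck\norm Q^2 .
\end{align*}
The same three bounds hold for $(X,G)\mapsto\frac12\cT_\phi(\bar X,\bar G)$, since the factor $\frac12$ cancels the factor $2$ from the dilation. Integration along segments gives (i) for this function, with $Ck$ in place of $2k$.

On any square centered at the origin, $\psi$ is a $C^1$ limit of such polynomials with $C\to2$. To obtain them, mollify $\psi$, approximate the result in $C^2$ by a polynomial, and take the part that is odd in $x$. The expressions in \eqref{eq_dk} are bounded by $\sup|\nabla\phi|$ times a constant depending only on $n$. They therefore converge uniformly over all symmetric pairs with spectra in the square. Hence $\cT_\psi$ is $C^1$, the formulas \eqref{eq_dk} hold for $\psi$, and (i) follows in the limit.

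\textbf{Step 2} - Tangency. Let $\Pi_0$ project onto $\ker A$. Since $\psi_x(0,y)=0$, \eqref{eq_dk} gives $\Pi_0(\nabla_1\cT_\psi)\Pi_0=0$. If $P(X)N=0$, then $\bar X\bar N=0$, so $\bar N=\Pi_0\bar N\Pi_0$. Thus $\inner{\nabla_1\Psi,N}=0$, which proves (ii).

\textbf{Step 3} - Size of the gradients. If $|x_\alpha|\ge|x_\beta|$, then $|\psi[x_\alpha,x_\beta;y]|\le2m(x_\alpha,y)$ by \eqref{eq_facts}. The blocks $(\alpha,\beta)$ and $(\beta,\alpha)$ of $\nabla_1\cT_\psi$ then have squared norm at most $4\tr(\Pi_\alpha m(x_\alpha,B)^2)$. Summing over blocks gives
\[
 \norm{\nabla_1\cT_\psi}^2\le8k\,\cT_{m^2}.
\]
By \eqref{eq_dk} and the last identity in \eqref{eq_facts}, the entries of $A-\nabla_2\cT_\psi$ in the basis $(f_j)$ are $\sum_i\psi[y_j,y_l;x_i]c_{ij}c_{il}$. The $i$th matrix in this sum vanishes if $x_i=0$. Otherwise its squared norm is at most
\[
 4\sum_{j,l}\bigl(m(x_i,y_j)^2+m(x_i,y_l)^2\bigr)c_{ij}^2c_{il}^2=8\sum_jm(x_i,y_j)^2c_{ij}^2 .
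\]
There are fewer than $k$ nonzero terms, so $\norm{A-\nabla_2\cT_\psi}^2\le8k\,\cT_{m^2}$. Since $\cT_{m^2}\le2\kappa$, pairing both matrices with $\frac12\bar N$ gives (iii).

\textbf{Step 4} - Monotonicity. For $s>0$ put
\[
 h_s(x)=\frac{x^3}{s^2+x^2}=x-s^2\operatorname{Re}\frac1{x+\mathrm is},\qquad p_s(y)=\frac{y|y|}{s^2+y^2}.
\]
For $xy\ne0$ we have
\begin{equation}\label{eq_integral}
 \frac2\pi\int_0^\infty\frac{ds}{(s^2+x^2)(s^2+y^2)}=\frac1{|x||y|(|x|+|y|)} .
\end{equation}
Hence $\cT_\psi(A,B)=\frac2\pi\int_0^\infty\inner{h_s(A),p_s(B)}\,ds$. With $R=(A+\mathrm isI)^{-1}$, the derivative of the matrix function $h_s$ is
\begin{equation}\label{eq_dh}
 \mathrm dh_s(A)[N]=N+s^2\operatorname{Re}(RNR).
\end{equation}
Its norm is at most $2\norm N$, and $\norm{p_s(B)}$ is integrable in $s$. We may therefore differentiate under the integral.

In the basis $(f_j)$ the matrix $R$ is complex symmetric. Since $|p_s(y)|$ increases with $|y|$,
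\[
 |p_s(y_j)y_l|+|p_s(y_l)y_j|\le p_s(y_j)y_j+p_s(y_l)y_l .
\]
Using also $RR^*=(A^2+s^2I)^{-1}$, we obtain
\[
 |\tr(p_s(B)RBR)|\le\sum_{j,l}|p_s(y_j)y_l|\,|R_{jl}|^2
 \le\sum_{j,l}p_s(y_j)y_j|R_{jl}|^2=\tr\bigl(p_s(B)B(A^2+s^2I)^{-1}\bigr).
\]
Consequently,
\[
 \inner{\mathrm dh_s(A)[B],p_s(B)}\ge\tr\bigl(p_s(B)B\,A^2(A^2+s^2I)^{-1}\bigr)
 =\sum_{i,j}\frac{x_i^2|y_j|^3c_{ij}^2}{(s^2+x_i^2)(s^2+y_j^2)} .
\]
Integration with \eqref{eq_integral} gives $\inner{\nabla_1\cT_\psi,B}\ge\cT_{|y|m}$, which is (iv).

\textbf{Step 5} - Values. Differentiating $\Psi(X,zG)$ at $z=1$ gives $\inner{\nabla_2\Psi,G}=\frac12\cT_{y\psi_y}$. Now (v) follows from $|\psi-y\psi_y|=m^2\le|y|m\le y^2$.
\end{proof}

\section{Descent estimate}\label{app_descent}
We use the following consequences of \eqref{eq_const} and $k\ge5$:
\[
 2k\mu L=\tfrac18,\qquad \sqrt{8k}\,\mu L\le\tfrac1{12},\qquad 2\mu L\le\tfrac1{40}.
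\]

\begin{lemma}\label{lem_env}
For $\rank W\le2r$, the system \eqref{eq_fixed} has a unique solution, and
\begin{gather}
 q\le\norm M,\qquad \norm{W-Y}\le\sqrt{8k}\,\mu q\le\frac q{12L},\qquad \norm\Gamma\le\sqrt{8k}\,q,\label{eq_sizes}\\
 P(W)\Gamma=\Gamma,\qquad \inner{\Gamma,\nabla\cL(W)}\ge\tfrac12q^2,\qquad
 \frac{\norm{\nabla\cL(W)}^2}{3L}\le F(W)\le2\cL(W).\label{eq_angle}
\end{gather}
If $[W,W']$ is admissible, then $\norm{Y(W)-Y(W')}\le\frac{16k}7\norm{W-W'}$ and
\begin{equation}\label{eq_taylor}
 |F(W')-F(W)-\inner{\Gamma(W),W'-W}|\le\tfrac K2\norm{W'-W}^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_coupling}(i), the map $Y\mapsto\nabla_2\Psi(W,\mu\nabla\cL(Y))$ is a contraction with constant $\frac18$. This gives existence and uniqueness. Parts (iii) and (v) give \eqref{eq_sizes}, and (ii) gives tangency. Part (iv) gives $\inner{\Gamma,M}\ge q^2$, so
\[
 \inner{\Gamma,\nabla\cL(W)}\ge q^2-L\norm\Gamma\norm{W-Y}\ge(1-8k\mu L)q^2=\tfrac12q^2 .
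\]

Since $\cL$ is nonnegative and smooth, $\norm M^2\le2L\cL(Y)$. Part (v) and \eqref{eq_fixed} give
\[
 |F(W)-\cL(Y)|\le\mu\norm M^2\le\tfrac1{40}\cL(Y).
\]
From $\norm{W-Y}\le\norm M/(12L)$ we also get
\[
 |\cL(W)-\cL(Y)|\le\Bigl(\frac1{12}+\frac1{288}\Bigr)\frac{\norm M^2}L\le\tfrac15\cL(Y),\qquad
 \norm{\nabla\cL(W)}\le\tfrac{13}{12}\norm M .
\]
Thus $F(W)\le\frac{41}{40}\cdot\frac54\cL(W)$ and $\norm{\nabla\cL(W)}^2\le2L(\frac{13}{12})^2\frac{40}{39}F(W)$. This proves \eqref{eq_angle}.

On an admissible segment, (i) gives $\norm{Y-Y'}\le2k\norm{W-W'}+\frac18\norm{Y-Y'}$, which is the stated bound for $Y$. It also gives
\[
 \mu\norm{\Gamma-\Gamma'}\le2k\norm{W-W'}+\tfrac18\norm{Y-Y'}\le3k\norm{W-W'} .
\]
Hence $\Gamma$ is $K$-Lipschitz on the segment. Next, consider any curve $W(z)$ of rank at most $2r$, and a point at which $W$, $Y$ and $M$ are differentiable in $z$. By \eqref{eq_fixed},
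\begin{equation}\label{eq_chain}
 \frac d{dz}F(W)=\inner{\Gamma,\dot W}+\inner{\nabla\cL(Y)-M,\dot Y}+\inner{\nabla_2\Psi(W,\mu M)-Y,\dot M}=\inner{\Gamma,\dot W}.
\end{equation}
Along an admissible segment, $Y$, $M$ and $F$ are Lipschitz, so \eqref{eq_chain} holds almost everywhere. Integrating it proves \eqref{eq_taylor}.
\end{proof}

The next lemma turns a small residual into a nearby adapter with a small Riemannian gradient. This adapter is obtained by dropping the smallest singular values and tilting the remaining singular vectors away from the gradient.

\begin{lemma}\label{lem_witness}
Let $\rank W\le r$. There is a matrix $Z$ with $\rank Z\le\rank W$ such that
\[
 L\norm{Z-W}\le q(W)/12,\qquad \norm{P(Z)\nabla\cL(Z)}\le3\,q(W).
\]
Moreover, \eqref{eq_weighted} holds.
\end{lemma}
\begin{proof}
Let $W=\sum_is_iu_iv_i^\top$ be a compact SVD. Put $G=\mu M$, $G_1=(GG^\top)^{1/2}$, $G_2=(G^\top G)^{1/2}$ and $\delta=\sqrt2\,\mu q$. The nonzero eigenvalues of $\bar W$ are $\pm s_i$, with eigenvectors $(u_i,\pm v_i)/\sqrt2$, and $(\bar G^2)^{1/2}=\diag(G_1,G_2)$. So if $\phi$ is even in each variable and $\phi(0,\cdot)=0$, then
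\begin{equation}\label{eq_even}
 \cT_\phi(\bar W,\bar G)=\sum_i\bigl(u_i^\top\phi(s_i,G_1)u_i+v_i^\top\phi(s_i,G_2)v_i\bigr).
\end{equation}
Set $\alpha_i=\norm{m(s_i,G_1)u_i}$ and $\beta_i=\norm{m(s_i,G_2)v_i}$. Then $\sum_i(\alpha_i^2+\beta_i^2)=\cT_{m^2}\le2\kappa=\delta^2$. Define
\[
 \tilde u_i=s_i(s_iI+G_1)^{-1}u_i,\qquad \tilde v_i=s_i(s_iI+G_2)^{-1}v_i .
\]
These vectors satisfy
\[
 s_i\norm{u_i-\tilde u_i}=\norm{G^\top\tilde u_i}=\alpha_i,\qquad s_i\norm{v_i-\tilde v_i}=\norm{G\tilde v_i}=\beta_i .
\]
Collect the columns and singular values with $s_i\ge2\delta$ into $U,\widetilde U,V,\widetilde V,S$. Put $Z=\widetilde US\widetilde V^\top$, or $Z=0$ if there are none. We have $\norm{U-\widetilde U}\le\frac12$ and $\norm{V-\widetilde V}\le\frac12$, so the singular values of $\widetilde U$ and $\widetilde V$ lie in $[\frac12,\frac32]$. Therefore
\begin{align*}
 \norm{W-Z}&\le2\sqrt r\,\delta+\norm{(U-\widetilde U)S}+\tfrac32\norm{(V-\widetilde V)S}\\
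 &\le(2\sqrt r+2)\delta\le\sqrt{8k}\,\mu q\le\frac q{12L},
\end{align*}
and
\[
 \norm{P(Z)G}^2\le4\norm{\widetilde U^\top G}^2+4\norm{G\widetilde V}^2\le4\delta^2 .
\]
Together with \eqref{eq_sizes}, this gives
\[
 \norm{P(Z)\nabla\cL(Z)}\le\norm{P(Z)M}+L\norm{Z-Y}\le(2\sqrt2+\tfrac16)q\le3q .
\]

For the last claim let $s=\min_is_i$. Formula \eqref{eq_even} with $\phi=|y|m$ gives
\[
 2\kappa\ge\frac s{s+\norm G}\sum_i\bigl(\norm{G^\top u_i}^2+\norm{Gv_i}^2\bigr)\ge\frac s{s+\norm G}\norm{P(W)G}^2 .
\]
By \eqref{eq_sizes}, $\norm{\nabla\cL(W)-M}\le q/12\le\norm M/12$. Hence $\norm G\le\frac{12}{11}\mu\norm{\nabla\cL(W)}\le\norm{\nabla\cL(W)}/L$. It follows that the left side of \eqref{eq_weighted} is at most $(\sqrt2+\frac1{12})^2q^2\le3q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo_descent}]
The two lemmas give \eqref{eq_compare}. The columns of $W_t$, $\widehat W_t$ and $W_{t+1}$ lie in the span of $U_t$ and $g_tV_t$, so all segments between these matrices are admissible. Tangency gives $\inner{\Gamma(W_t),P_tg_t}=\inner{\Gamma(W_t),g_t}$. By \eqref{eq_taylor} and \eqref{eq_angle},
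\[
 F(\widehat W_t)\le F(W_t)-\tfrac12\lambda_tq_t^2-\lambda_t\inner{\Gamma(W_t),\xi_t}+\tfrac K2\lambda_t^2\norm{g_t}^2 .
\]
The discarded singular vectors are orthogonal to the retained ones. Thus $P(W_{t+1})E_t=0$, and so $\inner{\Gamma(W_{t+1}),E_t}=0$. Applying \eqref{eq_taylor} with base point $W_{t+1}$ gives $F(W_{t+1})\le F(\widehat W_t)+\frac K2\norm{E_t}^2$.
\end{proof}

\section{Convergence}\label{app_conv}
Write $n_t=-\lambda_t\inner{\Gamma(W_t),\xi_t}$ and $\epsilon_t=\frac K2(\lambda_t^2\norm{g_t}^2+\norm{E_t}^2)$ for the last two terms of \eqref{eq_descent}.

\begin{proof}[Proof of Theorem~\ref{theo_conv}(a)]
Since $\norm{W_{t+1}}\le\norm{W_t}+\lambda_t\norm{g_t}$, induction shows that $W_t$ and $g_t$ have finite second moments. All expectations below are therefore finite, and $\E n_t=0$. By \eqref{eq_compare},
\begin{equation}\label{eq_moment}
 \E\norm{g_t}^2\le\sigma^2+3L\,\E F(W_t).
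\end{equation}
We handle this growth condition in the manner of \citet{kr}. Sum \eqref{eq_descent} and use Assumption~\ref{ass_trunc} together with $(1+a)/2\le a$. This gives
\[
 \E F(W_T)+\frac12\sum_{t<T}\lambda_t\E q_t^2\le B_T:=\Delta+aK\sum_{t<T}\lambda_t^2\bigl(\sigma^2+3L\,\E F(W_t)\bigr).
\]
In particular $\E F(W_t)\le B_t$, so $B_{t+1}\le(1+3aKL\lambda_t^2)B_t+aK\sigma^2\lambda_t^2$. Hence
\begin{equation}\label{eq_gronwall}
 \E F(W_T)+\frac12\sum_{t<T}\lambda_t\E q_t^2\le e^{3aKL\Lambda_T}\bigl(\Delta+aK\sigma^2\Lambda_T\bigr).
\end{equation}
Since $F\ge0$ and $\cG^2\le10q^2$, this proves \eqref{eq_sum}.

For the stated constant learning rate, put $z=3L\Delta/(\sigma^2+3L\Delta)\in(0,1]$. The right side of \eqref{eq_gronwall} equals $e^z(2-z)\Delta\le e\Delta$. The average in \eqref{eq_rate} is thus at most $20e\Delta/(\lambda T)$. The claim follows from $K=48k^2L$ and $20e\sqrt{48}<380$.
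\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo_conv}(b)]
\textbf{Step 1} - Bounds along the run. By \eqref{eq_gronwall}, \eqref{eq_moment} and Assumption~\ref{ass_trunc},
\begin{equation}\label{eq_finite}
 \sup_t\E\norm{g_t}^2<\infty,\qquad\sum_t\E\epsilon_t<\infty,\qquad\sum_t\lambda_t\E q_t^2<\infty .
\end{equation}
Moreover, \eqref{eq_compare} gives
\begin{equation}\label{eq_mart}
 \sum_t\lambda_t^{-1}\E n_t^2\le8k\sigma^2\sum_t\lambda_t\E q_t^2<\infty .
\end{equation}
The $\lambda_t$ are bounded, so $\sum_tn_t$ is a martingale bounded in mean square. The sequence $F(W_T)-\sum_{t<T}(n_t+\epsilon_t)$ is nonincreasing and almost surely bounded below. Hence $F(W_t)$ converges almost surely. By Doob's inequality, $\sup_tF(W_t)$ is integrable, and by \eqref{eq_compare} so is $\sup_t\norm{\nabla\cL(W_t)}^2$.

\textbf{Step 2} - Coordinates that are insensitive to truncation. Let $h=h_1$ be the function from Appendix~\ref{app_coupling}. Put $H_t=h(\bar W_t)$ and $J_tN=\mathrm dh(\bar W_t)[\bar N]$. By \eqref{eq_dh}, the maps $J_t$ are uniformly bounded. They vanish on the kernel of $P(W_t)$, because $R=-\mathrm iI$ on $\ker\bar W_t$. In particular $J_tP_t=J_t$ and $J_{t+1}E_t=0$. The resolvent identity gives, for symmetric $A$ and $N$,
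\[
 \norm{h(A+N)-h(A)-\mathrm dh(A)[N]}\le\norm N^2 .
\]
Expand the value of $h$ at the dilation of $\widehat W_t$ about both $\bar W_t$ and $\bar W_{t+1}$. This yields
\begin{equation}\label{eq_H}
 H_{t+1}-H_t=-\lambda_tJ_t\nabla\cL(W_t)+\zeta_t,\qquad \norm{\zeta_t+\lambda_tJ_t\xi_t}\le4\epsilon_t/K .
\end{equation}
The martingale $\sum_t\lambda_tJ_t\xi_t$ is bounded in mean square, so $\sum_t\zeta_t$ converges almost surely.

The function $h$ is increasing, and $h'$ is bounded away from zero outside each neighborhood of $0$. For each $\eta>0$ there is thus a constant $C_\eta$ with $|x-y|\le\eta+C_\eta|h(x)-h(y)|$. Now $\norm{A-B}^2=\cT_{(x-y)^2}(A,B)$ and $\norm{h(A)-h(B)}^2=\cT_{(h(x)-h(y))^2}(A,B)$. Minkowski's inequality therefore gives
\begin{equation}\label{eq_inverse}
 \norm{\bar W_t-\bar W_{t'}}\le\sqrt{2n}\,\eta+C_\eta\norm{H_t-H_{t'}} .
\end{equation}

\textbf{Step 3} - The full limit. We use the classical excursion argument; see \citet{bt}. Fix a path on which $\nabla\cL(W_t)$ is bounded, $\sum_t\zeta_t$ converges and $\sum_t\lambda_t\cG(W_t)^2<\infty$. Suppose that $\cG(W_t)\ge2\varepsilon>0$ for infinitely many $t$.

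By \eqref{eq_H}, \eqref{eq_inverse} and the Lipschitz continuity of $\cG$, there is a $\delta>0$ with the following property. For each sufficiently large such $t$, we have $\cG(W_{t'})\ge\varepsilon$ for all $t'\ge t$ with $\sum_{t\le j<t'}\lambda_j\le\delta$. Since $\sum_t\lambda_t=\infty$, the learning rates at these indices $t'$ sum to at least $\delta$. Every tail of $\sum_t\lambda_t\cG(W_t)^2$ is then at least $\delta\varepsilon^2$, a contradiction.

Thus $\cG(W_t)\to0$ almost surely. Since $\cG(W_t)\le\norm{\nabla\cL(W_t)}$, Step~1 and dominated convergence give convergence in mean square. Every accumulation point has rank at most $r$ and satisfies $\cG=0$, so it is stationary.
\end{proof}

\section{Convergence of the adapters}\label{app_iterates}
We use standard facts about the o-minimal structure $\R_{\rm an}$, which contains all semialgebraic functions and all restrictions of analytic functions to compact boxes \citep{vdd}:
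\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of nonempty sets has a definable selection.
\item A bounded definable function of $z>0$ agrees, for small $z$, with a convergent power series in $z^{1/p}$ for some integer $p\ge2$.
\end{itemize}
The next lemma applies the curve argument of \citet{kurdyka} to the envelope.

\begin{lemma}\label{lem_loj}
Let $\cL$ be real analytic, let $\mathcal K=\{W:\rank W\le r,\ \norm W\le R\}$, and let $c\in\R$. There are $C,\eta>0$ and $\theta\in(0,1)$ such that
\[
 |F(W)-c|^\theta\le Cq(W)\qquad\text{for all }W\in\mathcal K\text{ with }|F(W)-c|<\eta .
\]
Moreover, $F$ takes finitely many values on $\mathcal K\cap\{q=0\}$.
\end{lemma}
\begin{proof}
Segments between points of $\mathcal K$ are admissible, so $Y,M,F,q$ are continuous on the compact set $\mathcal K$. The functions $\Psi$ and $\kappa$ are semialgebraic by the Tarski--Seidenberg theorem, and hence so are the derivatives of $\Psi$. Since $Y$ is bounded on $\mathcal K$, the equations \eqref{eq_fixed} and \eqref{eq_env} show that $Y,M,F,q$ are definable there.

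Fix a sign. The set of $z>0$ for which $F$ attains $c\pm z$ on $\mathcal K$ either misses an interval $(0,\eta)$ or contains one. In the first case there is nothing to prove. In the second, choose definably a minimizer $W(z)$ of $q$ on $\mathcal K\cap\{F=c\pm z\}$. For small $z$, the curves $W,Y,M$ are differentiable and $\norm{\dot W(z)}\le C'z^{-\theta}$ for some $\theta\in(0,1)$. Then \eqref{eq_chain} and \eqref{eq_sizes} give
\[
 1=|\inner{\Gamma,\dot W}|\le\sqrt{8k}\,C'q(W(z))\,z^{-\theta}.
\]
Taking the larger exponent over the two signs, with $\eta\le1$, proves the inequality. The inequality shows that every point of the compact set $F(\mathcal K\cap\{q=0\})$ is isolated, so this set is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo_conv}(c)]
The hypotheses of (b) hold, so all of Appendix~\ref{app_conv} is available. Put $d_t=\sqrt{\lambda_t}$.

\textbf{Step 1} - The truncation condition. By \eqref{eq_finite}, $\sum_t\lambda_t^{3/2}\norm{g_t}^2<\infty$ almost surely. In the setting of Lemma~\ref{lem_rules}(a), this gives the second condition in \eqref{eq_event} at once. If $\eta_t/d_t$ is nonincreasing, divide \eqref{eq_reserve} by $d_t$ and sum. If $\eta_t/d_t$ is bounded away from zero, note that a rank increase requires $\eta_t/d_t\le b\lambda_t^{3/2}\norm{g_t}^2$. There are then only finitely many increases, so the rank is eventually constant and \eqref{eq_ey} applies. This proves the last two assertions of (c). On the event \eqref{eq_event} we now have $\sum_t\epsilon_t/d_t<\infty$ almost surely.

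\textbf{Step 2} - Fixing the level. We have $\liminf q_t=0$ almost surely. If the iterates stay in $\mathcal K$, then $\lim F(W_t)$ therefore belongs to the finite set in Lemma~\ref{lem_loj}. By taking a countable union, we may fix deterministic $R$ and $c$, and work on the part of \eqref{eq_event} where the iterates stay in $\mathcal K$ and $v_t:=F(W_t)-c\to0$. Let $C$ and $\theta$ be the corresponding constants.

\textbf{Step 3} - A concave transform. Define
\[
 w_t(x)=\frac1{\max\{d_t,(x_+)^\theta\}},\qquad \varphi_t(x)=\int_0^xw_t(z)\,dz,\qquad \omega_t=w_t(v_t).
\]
Each $\varphi_t$ is increasing and concave on $\R$. Since $d_t$ is nonincreasing,
\[
 \varphi_{t+1}-\varphi_t\le\delta_t:=\int_0^\infty(w_{t+1}-w_t)\,dz,\qquad
 \sum_t\delta_t=\int_0^\infty(z^{-\theta}-d_0^{-1})_+\,dz<\infty .
\]
Concavity and \eqref{eq_descent} give
\begin{equation}\label{eq_concave}
 \varphi_{t+1}(v_{t+1})\le\varphi_t(v_t)-\tfrac12\omega_t\lambda_tq_t^2+\omega_t(n_t+\epsilon_t)+\delta_t .
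\end{equation}
The weight $\omega_t$ is $\cF_t$-measurable and at most $1/d_t$. By \eqref{eq_mart}, the martingales $\sum_t\omega_tn_t$ and $\sum_tn_t/d_t$ converge almost surely. By Step~1, $\sum_t\omega_t\epsilon_t<\infty$.

It remains to bound $\varphi_T(v_T)$ from below. Summing \eqref{eq_descent} from $T$ to infinity gives $v_T\ge-\sum_{t\ge T}(n_t+\epsilon_t)$. The series $\sum_t(n_t+\epsilon_t)/d_t$ converges and $d_t$ is nonincreasing, so Abel summation shows that this tail is $o(d_T)$. Hence $\varphi_T(v_T)\ge\min\{0,v_T/d_T\}\ge-o(1)$. Summing \eqref{eq_concave} now gives $\sum_t\omega_t\lambda_tq_t^2<\infty$.

\textbf{Step 4} - Conclusion. For large $t$, Lemma~\ref{lem_loj} gives $1/\omega_t\le d_t+Cq_t$. Distinguishing the cases $q_t\le d_t$ and $q_t>d_t$, we find $q_t\le d_t+(1+C)\omega_tq_t^2$. Since $\sum_t\lambda_td_t<\infty$, it follows that $\sum_t\lambda_tq_t<\infty$.

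In an eigenbasis of $A$, the map $\mathrm dh(A)$ multiplies the entry $(i,l)$ by $h[x_i,x_l]$. Since $|h'(x)|\le2|x|$,
\[
 \norm{\mathrm dh(A)[B]}^2\le8\norm{AB}^2=8\,\cT_{x^2y^2}(A,B).
\]
Also $x^2y^2=|x|(|x|+|y|)\,|y|m(x,y)$. Take $A=\bar W_t$, and let $B$ be the dilation of $\mu M(W_t)$. Both are bounded along the run, so $\norm{J_tM(W_t)}=O(q_t)$. By \eqref{eq_sizes}, $\norm{J_t\nabla\cL(W_t)}=O(q_t)$ as well.

Thus $H_t$ converges by \eqref{eq_H}, and $W_t$ is a Cauchy sequence by \eqref{eq_inverse}. Its limit is stationary by part (b).
\end{proof}

\section{Sharpness of the rate}\label{app_lower}
\begin{proof}[Proof of Proposition~\ref{prop_lower}]
For $n=r=1$, the step \eqref{eq_step} is plain SGD. Take $\cL(w)=\frac\rho2(w-w_\star)^2$ with $0<\rho\le1$. Start at $W_0=w_\star+\sqrt{2/\rho}$, and let the $\xi_t$ be independent uniform signs. Then $z_t=\E\,\cL'(W_t)^2$ satisfies
\[
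 z_0=2\rho,\qquad z_{t+1}=(1-\lambda\rho)^2z_t+\lambda^2\rho^2 .
\]
Put $z=1/(2\sqrt T)$. If $\lambda\le2z$, choose $\rho=z$. Then $z_t\ge2z(1-\frac1{2T})^{2T}\ge z/2$ for $t\le T$. If $\lambda>2z$, choose $\rho=1$. Then $(1-\lambda)^2z+\lambda^2\ge z$, so $z_t\ge z$ for all $t$ by induction.

For $t\le T$, the differences $W_t-w_\star$ are bounded and do not depend on $w_\star$. Choose $w_\star$ so large that always $|W_t|\ge|\cL'(W_t)|$. In \eqref{eq_measure}, the squared value at $Z=0$ is then $W_t^2\ge\cL'(W_t)^2$. For $Z\ne0$ it is at least $\frac12\cL'(W_t)^2$, because $|\cL'(W_t)|\le|Z-W_t|+|\cL'(Z)|$. Hence $\E\,\cG(W_t)^2\ge z_t/2\ge1/(8\sqrt T)$.
\end{proof}

\end{document}
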